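# What Self-Set Goals Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that computes its rewards from its own data can overfit them. Kandemir and Çelikok (2026) conclude that such an agent should explore by calibrated information gain. With $X$ states, $A$ actions and $K$ episodes of horizon $H$, this costs a factor of at least $\sqrt X$ over the fixed-reward regret $H\sqrt{XAK}$. We show that the necessary price is set by what the goals reveal about the transition kernel. If they reveal $B$ nats relative to a Dirichlet-smoothed kernel, the minimax regret is
$$\widetilde\Theta\Big(H\sqrt{XAK}\,\min\{(1+B)^{1/4},\sqrt X\}\Big)$$
for polynomially large $K$ and at least logarithmic $H$. A polynomial-time agent attains this rate without knowing how the goals are chosen. Self-set goals reveal nothing, so they are free on typical kernels. On exceptional kernels they are costly even when the agent knows the deterministic rule that sets them. Every agent then pays a factor of at least $X^{1/4}$, and the factor is exactly $\sqrt X$, up to logarithms, if the $X$ states are an exact abstraction of richer observations.

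## 1 Introduction

Many agents write their own rewards. A homeostatic agent moves its set points with its trajectory, and an autotelic agent picks its next task from its past attempts. The reward then depends on the samples from which the agent estimates the transitions. A confidence interval for a fixed value function is no longer valid.

Kandemir and Çelikok (2026) locate the advantage of Active Inference (AIF) in this setting. They call the episode-specific rewards *goals*. Their calibrated AIF is optimistic for all goals at once and pays a factor $\sqrt X$, whereas the value-specific widths of Bayes-UCBVI can lock out of the optimal action. On a family of MDPs with horizon two, they prove that every agent pays a factor $X^{1/4}$, and that an agent that knows the adversary's strategy pays no more.

These negative results use goals that are tailored to the true kernel. The adversaries of the lower bounds are given the kernel. The rule that causes the lock-out compares the empirical frequencies with the uniform law, which is the true law of the row. An agent that sets its own goals has no such knowledge, which leads to the following question.

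> *What does it cost an agent to compute its goals from its own data, and how does the cost grow with what the goals reveal about the environment?*

Table 1 lists our answers, and the three paragraphs below explain them. All proofs are in the appendix.

**Table 1.** Regret divided by the fixed-reward minimax rate $H\sqrt{XAK}$ (Azar et al., 2017; Domingues et al., 2021). Tildes hide logarithmic factors. The cited results state the conditions.

| # | Goals | Kernel | Agent | Factor | Result |
|---|---|---|---|---|---|
| 1 | reveal $B$ nats | smoothed | best | $\widetilde\Theta(\min\{(1+B)^{1/4},\sqrt X\})$ | Thms. 1, 2 |
| 2 | self-set | typical | value-specific widths | $\widetilde{\mathcal O}(1)$ | Cor. 1 |
| 3 | fixed, $H=2$ | deterministic | calibrated AIF | $\Omega(\sqrt X)$ | Prop. 1 |
| 4 | self-set, known rule | worst case | every agent | $\Omega(X^{1/4})$ | Thm. 3(a) |
| 5 | self-set, known rule | worst case, exact abstraction | best | $\widetilde\Theta(\sqrt X)$ | Thm. 3(b) |

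*The price is the fourth root of the revealed information.* Information of $B$ nats can bias an estimate by $\sqrt B$ standard errors (Russo and Zou, 2016). Widening every interval by this factor turns out to be wasteful. Our agent widens them by $B^{1/4}$, checks its past predictions against later samples, and repairs the ones that fail. Each repair accounts for $\sqrt B$ of the $B$ nats, so there are few repairs.

*Self-set goals are typically free.* For every rule that computes goals from the history, the regret has the fixed-reward rate outside a set of kernels of small volume. Excluding a volume $\delta$ costs only a factor $\ln^{1/4}(e/\delta)$. Dependence of the goals on the data is therefore not by itself a reason to prefer information gain to value-specific widths.

*An environment can turn an agent's own rule into an informed adversary.* The exceptional kernels cannot be removed, even by an agent that knows the rule. With irrelevant sensory detail, the environment can hold a masked lookup table. The rule makes the agent read the entries that its own counts address, and the result is the goal that an omniscient adversary would have chosen. In this worst case the factor $\sqrt X$ of calibrated AIF is optimal among all agents.

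## 2 Episodic Control Under Goals

We use the protocol of Kandemir and Çelikok (2026). An MDP has a state space $\mathcal X$ of size $X$, an action space $\mathcal A$ of size $A$, a horizon $H$, and an unknown time-homogeneous kernel $P$. Before episode $k$, the agent receives a goal $R_k:\mathcal X\times\mathcal A\to[0,1]$ and a start state $x_1^k$. It plays a policy $\pi^k$ and observes $H$ transitions. Its regret is
$$\mathfrak R_K=\sum_{k\le K}\big(V_1^*(x_1^k;R_k)-V_1^{\pi^k}(x_1^k;R_k)\big).$$
A *row* is a pair $b=(x,a)$, and $P_b$ is its successor law. We write $N=XA$, $T=HK$ and $\iota=4\ln(2XAT)$. The letters $c$ and $C$ denote positive absolute constants.

The *history* consists of the past goals, start states and trajectories. An *environment* draws $P$ and then chooses goals and start states from $P$, the history and private randomness. A *rule* chooses them without access to $P$, and we call its goals *self-set*.

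A law on kernels is *$\alpha$-smooth* if its rows are independent Dirichlet vectors, each with nonnegative parameters of total mass at most $\alpha$. The uniform law on all kernels is $X$-smooth. The perturbation $P_b\sim\mathrm{Dir}(\alpha P_b^0)$ of an arbitrary kernel $P^0$ is $\alpha$-smooth, in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Definition 1 (Revealed information).** An environment is *blind* if it draws $P$ from an $\alpha$-smooth law and follows a rule. An environment *reveals at most $B$ nats* if, for every agent, some blind environment satisfies $D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\le B$. Here $\mathbb P$ and $\mathbb Q$ are the joint laws of the kernel and the full history in the two environments.

The chain rule and data processing give three examples.

- If $P$ has a smooth law, one can take $B=\sum_kI(P;R_k,x_1^k\mid\text{history before }k)$, maximised over agents. This is the information that the goals carry as data.
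- If $P$ has a smooth law and the adversary knows it only through a variable $W$, one can take $B=I(P;W)$.
- If $P$ has an arbitrary law $\rho'$ and the goals are self-set, one can take $B=D_{\mathrm{KL}}(\rho'\|\rho)$ for any smooth $\rho$.

## 3 What Revealed Information Costs

### 3.1 Audited Optimism

The *audited agent* has parameters $\alpha$ and $\zeta\ge1$. Let $\lambda=\iota\zeta H/\sqrt{NK}$, and let $n_0$ be the smallest power of two that is at least $100H(\alpha+X+H)^2\iota$.

Consider a row with $n$ samples at the start of an episode, and let $\bar P_n$ be their empirical law. The row is *known* if $n\ge n_0$. Its *epoch* is then the largest power of two $\bar n\le n$. For a known row, define
$$\nu=2\bar P_{\bar n}+\frac{4\iota}{\bar n},\qquad \langle f,u\rangle=\sum_y\nu(y)f(y)u(y),\qquad \|f\|^2=\langle f,f\rangle,$$
$$\eta=5\zeta\sqrt{\iota\bar n},\qquad\tau=\frac{3\eta}{n},\qquad\ell=\frac{9XH\iota}{n},\qquad\widetilde P=\frac{(\bar P_n-3H\iota/n)_+}{1+1/(3H)}.$$
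For an unknown row, set $\ell=1$ and $\widetilde P=0$. Each known row keeps a *correction* $f:\mathcal X\to\mathbb R$ and a list of predictions. When its epoch changes, it sets $f=0$ and clears the list. Each episode has three steps.

*Audit.* For each stored prediction $(u,\hat u,\tau)$ of a row, let $\bar u$ be the mean of $u$ over the $t$ samples that the row has received since the prediction was made. The prediction *fails* if $t\ge H\iota$ and $|\bar u-\hat u|>\tau+2\sqrt{\iota/t}$. If some prediction fails, the row picks one such prediction, sets $f\leftarrow f+\eta\,\mathrm{sign}(\bar u-\hat u)\,u$, and clears its list.

*Plan.* Set $V_{H+1}=0$. For $h=H,\dots,1$ and each known row $b$, compute
$$v=\frac{\langle V_{h+1},1\rangle}{\langle1,1\rangle},\qquad\sigma^2=\|V_{h+1}-v\|^2+H,\qquad u=\frac{V_{h+1}-v}{\sigma},\qquad\hat u=\bar P_nu+\frac{\langle f,u\rangle}{n}.$$
We call $u$ a *query*. The row stores $(u,\hat u,\tau)$ and sets
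$$Q_h(b)=\mathrm{clip}_{[0,H-h+1]}\big(R_k(b)+v+\sigma(\hat u+\tau)+H\ell\big).$$
Unknown rows have $Q_h(b)=H-h+1$. Let $V_h(x)=\max_aQ_h(x,a)$ and $\mathrm{gap}_h(x,a)=V_h(x)-Q_h(x,a)$.

*Act.* Let $\tilde d_h^\pi$ be the occupancy of $\pi$ under $\widetilde P$, where missing mass ends the episode. Let $\tilde d^\pi=\sum_h\tilde d_h^\pi$ and $G(\pi)=\sum_{h,b}\tilde d_h^\pi(b)\,\mathrm{gap}_h(b)$. For each row $b$, let $\pi_b$ be a Markov policy that maximises $\tilde d^\pi(b)/(N\lambda+G(\pi))$. The agent plays $\pi_b$ with probability $\lambda/(N\lambda+G(\pi_b))$, and the greedy policy with the remaining probability.

The last step is the policy-cover inverse gap weighting of Foster et al. (2021). Each $\pi_b$ solves a linear-fractional program over the occupancy polytope, so the agent runs in polynomial time.

### 3.2 The Fourth-Root Law

Let $\kappa(B)=\min\{(1+B)^{1/4},\sqrt X\}$.

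**Theorem 1 (Upper bound).** *In every environment that reveals at most $B$ nats, the audited agent with $\zeta=\kappa(B)$ satisfies*
$$\mathbb E\,\mathfrak R_K\le C\iota\,\zeta H\sqrt{XAK}+C\iota^2H^2XA(\alpha+X+H)^2.\tag{1}$$
*With $\zeta=\sqrt X$, the bound holds in every environment.*

The agent needs $\alpha$ and $B$, but neither the law of the kernel nor the adversary's strategy. Our minimax lower bounds assume, for a sufficiently large $C$,
$$A\ge2,\qquad X\ge C,\qquad H\ge C\iota,\qquad K\ge(HXA)^{16}.\tag{2}$$

**Theorem 2 (Lower bound).** *Assume (2) and let $\alpha=XH^3$. For every $B\ge0$, some environment with a fixed start state reveals at most $B$ nats and forces every agent, including one that knows the environment's strategy and prior, to*
$$\mathbb E\,\mathfrak R_K\ge\frac c\iota\,\kappa(B)H\sqrt{XAK}.$$

Under these conditions the first term of (1) dominates. The two theorems thus match in $H$, $X$, $A$, $K$ and $B$, up to a factor $\iota^2$.

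The exponent has a short explanation. To point along a direction in which one row's estimate errs by $\zeta$ standard errors, a goal must reveal about $\zeta^2$ nats. The agent finds that row by testing all rows, which takes a fraction $\zeta^{-2}$ of the episodes. Sustaining the error therefore needs $\zeta^2$ such directions, or $B=\zeta^4$ nats.

## 4 Self-Set Goals

### 4.1 Typical Kernels

**Corollary 1 (Self-set goals are typically free).** *Fix a rule and an $\alpha$-smooth law $\rho$.*

*(a) For $\zeta=\kappa(B)$, the kernels on which the audited agent violates (1) have $\rho$-measure at most $e^{-B}$.*

*(b) Let $P\sim\rho$. The agent with $\zeta=1$ that skips the audit and acts greedily satisfies (1). With probability at least $1-2/T$, it is optimistic for every goal that it receives.*

The agent of part (b) is a UCBVI variant with value-specific Bernstein widths. By a union bound, part (a) with $B=\ln(|\mathcal R|/\delta)$ holds for all rules of a finite class $\mathcal R$ at once, outside a set of measure $\delta$.

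Calibrated AIF pays its factor $\sqrt X$ even when the goals reveal nothing.

**Proposition 1 (Calibrated AIF over-explores).** *Let $H=2$, $X\ge3$, $A\ge2$ and $K\ge400\ell'X^2A$, where $\ell'$ is the logarithmic factor of calibrated AIF with a uniform prior. In some blind environment with a single fixed goal, this agent has $\mathfrak R_K\ge cX\sqrt{AK}$.*

### 4.2 Exceptional Kernels

An agent that sets its own goals knows its rule. It could hope to use this knowledge to protect itself on the exceptional kernels of Corollary 1. The next theorem shows that it cannot.

A map $\phi$ from a ground state space $\mathcal S$ onto $\mathcal X$ is an *exact abstraction* if the law of $\phi(s')$ given $(s,a)$ depends on $s$ only through $\phi(s)$. Goals remain functions on $\mathcal X\times\mathcal A$, and the agent and its rule both see the ground history.

**Theorem 3 (The worst-case price of a known rule).** *Assume (2). In each part there is a deterministic rule with a fixed start state such that every agent, including one that knows the rule, incurs the stated regret on some MDP.*

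*(a) On MDPs with $X$ states, $\mathbb E\,\mathfrak R_K\ge cHX^{3/4}\sqrt{AK}$.*

*(b) Let $X\ge C\iota^2$. On MDPs with at most $K^3$ ground states and a known exact abstraction onto $X$ states, $\mathbb E\,\mathfrak R_K\ge cHX\sqrt{AK}$. The audited agent with $\zeta=\sqrt X$ attains this rate up to a factor $\iota$, for every rule and every exact abstraction.*

Part (a) obtains the factor $X^{1/4}$ of Kandemir and Çelikok (2026) without giving the goal-setter the kernel or the choice of start states. Part (b) shows that their bound $\widetilde{\mathcal O}(H^2X\sqrt{AK})$ for calibrated AIF is optimal in $X$, $A$ and $K$ among all agents, already for self-set goals.

## 5 Conclusion

Goals that reveal $B$ nats multiply the minimax regret by $\min\{(1+B)^{1/4},\sqrt X\}$. A guarantee that holds for all goals at once is therefore of the optimal order only when the goals reveal about $X^2$ nats. Self-set goals are free on typical kernels, and they incur the full price in the worst case over exact abstractions.

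Three questions remain. Our agent needs an upper bound on $B$, and we do not determine the cost of adapting to it. Our minimax lower bounds need a logarithmic horizon and a large polynomial $K$. Finally, for a known rule and no sensory detail, we only locate the worst-case factor between $X^{1/4}$ and $\sqrt X$.

## Appendix A. Further Related Work

*Adaptive goals.* Wu et al. (2021) study the same protocol with an unrestricted adversary. They prove the upper bound $\widetilde{\mathcal O}(HX\sqrt{AK})$ and state a matching lower bound, so the endpoint $B=\infty$ of our law is theirs. Jin (2026) finds a fourth root of the number of actions in linear bandits with adaptive action sets. We know of no earlier minimax rate in terms of the information that the goals reveal.

*Adaptive data analysis.* Elder (2016b) shows that adaptive queries are free under a known Dirichlet prior, and Osband and Van Roy (2017) use Dirichlet posteriors to save a factor $\sqrt X$ in Bayesian regret. Corollary 1(b) rests on the same observation. Elder (2016a) uses error-correcting codes to split a posterior between distant hypotheses, an idea that Theorem 3(a) builds on. Nissim et al. (2023) use public-key cryptography to make an uninformed analyst hard for efficient mechanisms. Theorem 3(b) needs no computational assumption. It combines additive masking (Feige et al., 1994) with an analogue of one-time memory (Goldwasser et al., 2008), in which regret deters a second reading.

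*Algorithmic ingredients.* Updating a model only after a detected error, and counting the updates with a potential, follows Hardt and Rothblum (2010). Our potential measures the gain over the empirical kernel, which the revealed information bounds. Multiplicatively accurate kernel estimates such as $\widetilde P$ appear in Zhang et al. (2022).

## Appendix B. Proofs for Section 3

### B.1 Concentration

Draw for each row a tape of $T$ independent successors, which its visits read in order. For a fixed row, write $P$ for its law and $Z_n=n(P-\bar P_n)$. A query takes values in an interval of length $\sqrt H$, and it satisfies $\|u\|\le1$ and $\|u\|_\infty\le\sqrt H$.

Given the kernel and the history at the time of a query, the unread entries are i.i.d. Bernstein's inequality (Boucheron et al., 2013) and a union bound over at most $NXT+NT^2$ events therefore give an event $\mathcal G$ with the following properties. It has probability at least $1-1/T$ in every environment. On it,
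$$|Z_n(y)|\le\sqrt{2nP(y)\iota}+\iota/3,\qquad|(Z_{n+t}-Z_n)u|\le\sqrt{2t\iota\,Pu^2}+\sqrt H\iota/3.$$
The first bound holds for all rows, $n$ and $y$. The second holds for every query $u$ made at count $n$ and every $t\le T-n$.

By the AM–GM inequality, the first bound implies $|\bar P_n-P|\le\gamma P+\iota/(\gamma n)$ for $\gamma\in(0,1]$. On $\mathcal G$, a known row in epoch $\bar n$ thus satisfies the following.

- **(G1)** $P\le\nu\le3P+8\iota/\bar n$, and $\bar P_n\le2\nu$ for $n\ge\bar n$. This is the case $\gamma=1/2$.
- **(G2)** $|Z_nf|\le3\sqrt{X\iota\bar n}\,\|f\|$ for all $f$ and all $n\le2\bar n$. Indeed, $|Z_n(y)|\le3\sqrt{\iota\bar n\,\nu(y)}$, and Cauchy–Schwarz applies.
- **(G3)** $|(Z_{n+t}-Z_n)u|\le2\sqrt{\iota\max\{t,H\iota\}}$ for a query made at count $n$, since $Pu^2\le\|u\|^2\le1$.
- **(G4)** $\widetilde P\le P$, and $PU\le(1+1/H)\widetilde PU+\ell\|U\|_\infty$ for all $U\ge0$. This is the case $\gamma=1/(3H)$. It also holds for unknown rows.
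- **(G5)** $\sigma^2\le3\,\mathrm{Var}_P(V_{h+1})+2H\le4H^2$. This follows from $\|V_{h+1}-v\|\le\|V_{h+1}-PV_{h+1}\|$, (G1) and $\bar n\ge8XH\iota$.

### B.2 The Audit

The *excess error* of a known row in episode $k$ is
$$\epsilon_{k,b}=\max_h\big(|P_bu_h-\hat u_h|-\tau\big)_+,$$
where $u_1,\dots,u_H$ are the row's queries in that episode. For unknown rows we set $\epsilon=\sigma=\tau=0$.

The updates of $f$ divide the episodes of a row's epoch into *segments*. A segment is *bad* if $\epsilon_{k,b}>0$ in one of its episodes. Let $J_{b,\bar n}$ be the number of bad segments of row $b$ in epoch $\bar n$.

**Lemma 1 (Bad segments).** *On $\mathcal G$, the following hold for every row and epoch, with $J=J_{b,\bar n}$.*

*(a) There are queries $u_1,\dots,u_J$ of the epoch, each multiplied by a sign, such that $f^\sharp=\eta\sum_iu_i$ satisfies*
$$2Z_{n^\sharp}f^\sharp-\|f^\sharp\|^2\ge3J\eta^2.$$
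*Here $n^\sharp$ is the smaller of $2\bar n$ and the row's final count.*

*(b) $J\le3X/(25\zeta^2)$, and $\epsilon_{k,b}\le1/(2H)$ in every episode.*

*(c) If $m_{k,b}$ is the number of visits to $b$ in episode $k$, then $\sum_km_{k,b}\,\epsilon_{k,b}^2\le17\iota^2J$, where the sum runs over the epoch.*

**Proof.** (a) By (G3), an audited prediction satisfies $|\bar u-Pu|\le2\sqrt{\iota/t}$. A failed query, multiplied by $\mathrm{sign}(\bar u-\hat u)$, therefore has $Pu-\hat u>\tau$. If it was made at count $n$ under the correction $f$, this reads
$$Z_nu-\langle f,u\rangle>3\eta.\tag{3}$$
Every segment except the last is thus bad. Take the signed queries that caused the updates. If the last segment is bad, append one of its queries with a sign for which (3) holds.

Let $n'\le2\bar n$ be at least the count at which $u$ was made. By (G3), $|(Z_{n'}-Z_n)u|\le2\sqrt{\iota\bar n}\le\eta$. With $\Lambda(f)=2Z_{n'}f-\|f\|^2$, we obtain
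$$\Lambda(f+\eta u)-\Lambda(f)=2\eta\big(Z_{n'}u-\langle f,u\rangle\big)-\eta^2\|u\|^2\ge3\eta^2.$$
Summing these increments at $n'=n^\sharp$ proves (a).

(b) By (G2), $\Lambda\le9X\iota\bar n$ everywhere, which bounds $J$. Now take $n'$ to be the current count $n$. The current correction has $\Lambda(f)\ge0$, so (G2) gives $\|f\|\le6\sqrt{X\iota\bar n}$. Hence
$$|Pu-\hat u|\le\frac{|Z_nu|+\|f\|}{n}\le9\sqrt{X\iota/\bar n}\le\frac1{2H},$$
because $\bar n\ge400XH^2\iota$.

(c) Let $k'$ be the last episode of a bad segment. For an episode $k$ of that segment, let $t_k$ be the number of visits in episodes $k,\dots,k'-1$.

The episodes with $t_k<H\iota$ contain at most $H\iota+H$ visits, and by (b) they contribute at most $\iota$. If $t_k\ge H\iota$, the predictions of episode $k$ passed the audit of episode $k'$, so $\epsilon_{k,b}\le4\sqrt{\iota/t_k}$. Since $m_{k,b}=t_k-t_{k+1}$, these episodes contribute at most $16\iota(1+\ln T)\le16\iota^2$. ∎

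### B.3 Information Bounds the Number of Bad Segments

**Lemma 2 (Dirichlet moments).** *Let $P\sim\mathrm{Dir}(a)$ have total mass $\bar a$ and mean $p$. If $\|F\|_\infty\le\bar a/2$, then*
$$\mathbb E\exp\big((P-p)F-pF^2/\bar a\big)\le1.$$

**Proof.** Independent $\mathrm{Gamma}(a_y)$ variables can be written as $\Sigma P(y)$, with $\Sigma\sim\mathrm{Gamma}(\bar a)$ independent of $P$. Computing $\mathbb E\exp(\Sigma\,PF/\bar a)$ in both representations gives the identity of Cifarelli and Regazzini (1990),
$$\mathbb E(1-PF/\bar a)^{-\bar a}=\prod_y(1-F(y)/\bar a)^{-a_y}.$$
Now use $z\le-\ln(1-z)\le z+z^2$ for $|z|\le1/2$. ∎

**Lemma 3 (Information budget).** *If the environment reveals at most $B$ nats, then*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{b,\bar n}J_{b,\bar n}\Big]\le\frac{1+B}{\zeta^2}.$$

**Proof.** Let $\mathbb Q$ be the blind law of Definition 1. Its goals do not depend on the kernel given the history. Under $\mathbb Q$, the rows are therefore independent given the history, and they have the usual Dirichlet posteriors.

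*A test variable.* Fix an epoch $\bar n$. Let $t_b$ be the time at which row $b$ receives its $2\bar n$-th sample, or the final time if this never happens. The row's count at $t_b$ is $n^\sharp$, and all of its at most $T$ queries in the epoch have been made by then. Let $p$ and $\bar a$ be the mean and mass of its $\mathbb Q$-posterior at $t_b$. Define
$$\mathcal M_b=\sum_{j\ge0}(4NT)^{-j}\sum_{u_1,\dots,u_j}\mathbf 1\{\|F\|_\infty\le\bar a/2\}\exp\big((P_b-p)F-pF^2/\bar a\big),\qquad F=\frac\eta4\sum_{i\le j}u_i.$$
The inner sum runs over all sequences of signed queries of the epoch. The term $j=0$ gives $\mathcal M_b\ge1$. By Lemma 2, the $\mathbb Q$-mean of $\mathcal M_b$ given the history at $t_b$ is at most $\sum_j(2N)^{-j}\le1+1/N$.

*The product over rows.* Let $\Pi_t=\prod_{b:t_b\le t}\mathcal M_b/(1+1/N)$. Given the history at time $t$, each factor is a function of its own row, so the factors are independent under $\mathbb Q$. Those with $t_b=t$ have conditional mean at most one. Hence $\mathbb E_{\mathbb Q}\Pi_t\le\mathbb E_{\mathbb Q}\Pi_{t-1}$, and
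$$\mathbb E_{\mathbb Q}\prod_b\mathcal M_b\le(1+1/N)^N\le e.\tag{4}$$
The Donsker–Varadhan inequality gives $\mathbb E_{\mathbb P}\sum_b\ln\mathcal M_b\le1+B$.

*Bad segments make the test variable large.* On $\mathcal G$, take $F=f^\sharp/4$ from Lemma 1(a). By Lemma 1(b),
$$\|f^\sharp\|_\infty\le J\eta\sqrt H\le X\sqrt{H\iota\bar n}\le\bar n,$$
so the indicator equals one. The prior has mass at most $\alpha$. Together with (G1), this gives
$$\bar a(P_b-p)F\ge Z_{n^\sharp}F-2\alpha\|F\|_\infty,\qquad pF^2\le2\|F\|^2+\tfrac12\alpha\|F\|_\infty.$$
The exponent, multiplied by $\bar a$, is therefore at least
$$\tfrac18\big(2Z_{n^\sharp}f^\sharp-\|f^\sharp\|^2\big)-\tfrac58\alpha J\eta\sqrt H\ \ge\ \tfrac14J\eta^2,$$
where we used $5\alpha\sqrt H\le\eta$. Since $\bar a\le3\bar n$, the exponent is at least $2J\zeta^2\iota$. Since $\ln(4NT)\le\iota$, we obtain
$$\ln\mathcal M_b\ge\zeta^2\iota\,J_{b,\bar n}\qquad\text{on }\mathcal G.\tag{5}$$
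Each epoch thus contributes at most $(1+B)/(\zeta^2\iota)$, and there are at most $\iota$ epochs. ∎

### B.4 Proof of Theorem 1

We first bound the regret of one episode on $\mathcal G$, and we drop the index $k$ from the goal, the values and the errors. Let $d_h^\pi$ be the true occupancy of $\pi$. Let $d_h^k$ be its average over the agent's draw of a policy, and let $d^k=\sum_hd_h^k$. Define $\mathcal E_k=\sum_bd^k(b)\,\epsilon_b^2$.

*Surplus.* Let $s_h(b)=Q_h(b)-R(b)-P_bV_{h+1}$. The number $R(b)+P_bV_{h+1}$ lies in $[0,H-h+1]$, so clipping only moves $s_h(b)$ towards zero. For all rows, therefore,
$$-1\le-\sigma_{h,b}\epsilon_b\le s_h(b)\le\sigma_{h,b}(2\tau_b+\epsilon_b)+H\ell_b.\tag{6}$$
The first inequality uses (G5) and Lemma 1(b).

Along a trajectory with rows $b_h=(x_h,a_h)$, let
$$D_h=V_h(x_h)-P_{b_h}V_{h+1}=R(b_h)+\mathrm{gap}_h(b_h)+s_h(b_h).$$
For every policy, the sum telescopes to $\mathbb E[\sum_{h'\ge h}D_{h'}\mid x_h]=V_h(x_h)\le H$. By (6), the expected sum of the future gaps is at most $2H$ from every state, and $\mathbb E\sum_h(D_h)_+\le2H$.

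*Total variance.* For every policy,
$$\mathbb E\sum_h\mathrm{Var}_{P_{b_h}}(V_{h+1})\le\mathbb E\sum_h\big(V_h(x_h)^2-(P_{b_h}V_{h+1})^2\big)\le2H\,\mathbb E\sum_h(D_h)_+\le4H^2.$$
With (G5), this gives
$$\sum_{h,b}d_h^\pi(b)\,\sigma_{h,b}^2\le16H^2.\tag{7}$$

*Coverage.* By (G4), $\tilde d_h^\pi\le d_h^\pi$. The choice of $\pi_b$ then gives
$$\tilde d^\pi(b)\le\big(N+G(\pi)/\lambda\big)\,d^k(b)\qquad\text{for all }\pi\text{ and }b.\tag{8}$$
This includes history-dependent policies, which have the same occupancies as Markov policies. The played policy has $G\le N\lambda$ on average, because the greedy policy has $G=0$.

*The lack of optimism.* Let $W_h=(V_h^*-V_h)_+$, and let $\pi^*$ be a deterministic optimal policy. Suppose that $W_h(x)>0$, and let $b=(x,\pi_h^*(x))$. Then $Q_h(b)<H-h+1$, so the row is known and is not clipped from above. Hence $s_h(b)\ge H\ell_b-\sigma_{h,b}\epsilon_b$, and (G4) gives
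$$\begin{aligned}W_h(x)&=P_b(V_{h+1}^*-V_{h+1})-s_h(b)-\mathrm{gap}_h(b)\\&\le(1+1/H)\widetilde P_bW_{h+1}+\sigma_{h,b}\epsilon_b-\mathrm{gap}_h(b).\end{aligned}$$
Let $\pi'$ follow $\pi^*$ until it first meets a state with $W_h=0$, and let it act greedily from then on. It incurs no gaps after the switch. Unrolling the recursion with $1\le(1+1/H)^{h-1}\le3$ gives
$$W_1(x_1)\le3\sum_{h,b}\tilde d_h^{\pi'}(b)\,\sigma_{h,b}\epsilon_b-G(\pi').$$
By Cauchy–Schwarz, (7), (8) and AM–GM,
$$W_1(x_1)\le12H\sqrt{(N+G(\pi')/\lambda)\,\mathcal E_k}-G(\pi')\le N\lambda+36H^2\mathcal E_k/\lambda.\tag{9}$$

*The played policy.* By telescoping, $V_1(x_1)-V_1^\pi(x_1)=\sum_{h,b}d_h^\pi(b)(\mathrm{gap}_h(b)+s_h(b))$. Apply (G4) to the expected sum of the future gaps, which lies in $[0,2H]$, and unroll. This gives
$$\sum_{h,b}d_h^\pi(b)\,\mathrm{gap}_h(b)\le3G(\pi)+6H\sum_{h,b}d_h^\pi(b)\,\ell_b.$$
Now average over the draw of the policy. By (7), Cauchy–Schwarz and AM–GM,
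$$\sum_{h,b}d_h^k(b)\,\sigma_{h,b}\epsilon_b\le N\lambda+\frac{4H^2}{\lambda}\mathcal E_k,\qquad2\sum_{h,b}d_h^k(b)\,\sigma_{h,b}\tau_b\le N\lambda+\frac{16H^2}{N\lambda}\sum_bd^k(b)\tau_b^2.$$
Together with (6) and (9), the averaged regret of episode $k$ on $\mathcal G$ is at most
$$6N\lambda+\frac{40H^2}{\lambda}\sum_bd^k(b)\min\{\epsilon_b^2,1\}+\frac{16H^2}{N\lambda}\sum_bd^k(b)\tau_b^2+7H\sum_bd^k(b)\ell_b.\tag{10}$$

*Summing.* The complement of $\mathcal G$ adds at most one to the expected regret. All terms of (10) are nonnegative and are determined by the kernel, the goal and the history before the episode. In expectation, we may therefore drop the indicator of $\mathcal G$ and replace $d^k(b)$ by the visit count $m_{k,b}$.

A row receives at most $\bar n+H\le2\bar n$ visits in epoch $\bar n$. The sum of $1/n$ over all visits to known rows is thus at most $2\iota N$. Unknown rows receive at most $N(n_0+H)$ visits. Since $\tau^2\le225\zeta^2\iota/n$, we have
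$$\sum_{k,b}m_{k,b}\tau_{k,b}^2\le450\zeta^2\iota^2N,\qquad\sum_{k,b}m_{k,b}\ell_{k,b}\le18XH\iota^2N+N(n_0+H).$$
Lemmas 1(c) and 3 give
$$\mathbb E\sum_{k,b}m_{k,b}\min\{\epsilon_{k,b}^2,1\}\le17\iota^2(1+B)/\zeta^2+1.$$
With $\lambda=\iota\zeta H/\sqrt{NK}$, we conclude that
$$\mathbb E\,\mathfrak R_K\le C\iota H\sqrt{NK}\Big(\zeta+\frac{1+B}{\zeta^3}\Big)+C\iota^2H^2N(\alpha+X+H)^2.$$
This is (1) for $\zeta=(1+B)^{1/4}$. For $\zeta=\sqrt X$, Lemma 1(b) gives $J=0$ on $\mathcal G$. Lemma 3 is then not needed, and (1) holds in every environment. ∎

### B.5 A Search Game

*The tree.* All minimax lower bounds use a deterministic complete binary tree. Its number of leaves is the largest power of two that is at most $X/4$. The first action moves left and all other actions move right. An *arm* is a leaf together with an action, so there are $M\in[XA/8,XA/4]$ arms. Arms lead to absorbing successors, whose reward the agent collects for $H'\in[H/2,H]$ steps. Unused states are unreachable and absorbing.

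The *loss* of an episode is the optimal value minus the value of the path that the agent chooses. The expected regret is the expected total loss. To *demand* an arm is to issue the goal that pays one for that arm and zero elsewhere. Refusing a demand loses one. Every claimed lower bound is at most $R_0:=HX\sqrt{AK}$, so we assume throughout that $\mathbb E\,\mathfrak R_K\le R_0$.

*The prior.* Let the successors be $y_j^\pm$ for $j\le m$. The arms have independent laws $\mathrm{Dir}(\alpha_0,\dots,\alpha_0)$ with $\alpha_0=H^3$. This law is $XH^3$-smooth. Write
$$w_{bj}=P_b(y_j^+)+P_b(y_j^-),\qquad\theta_{bj}=P_b(y_j^+)/w_{bj}.$$
Given the samples of $b$, the $\theta_{bj}$ are independent with laws $\mathrm{Beta}(\alpha_0+t_{bj}^+,\alpha_0+t_{bj}^-)$, where $t_{bj}^\pm$ are the counts of $y_j^\pm$. Let $\mu_{bj}=\mu(t_{bj}^+,t_{bj}^-)$ be the median of this law, and let $\bar w_{bj}$ be the empirical frequency of pair $j$.

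These Beta laws are log-concave. A log-concave density with standard deviation $s$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5).

*The game.* Let $C\iota^2\le m\le X/400$, and set
$$n=\lfloor K/(4M)\rfloor,\qquad L=\lfloor10^{-8}K/m\rfloor,\qquad t_0=\lceil200L/M\rceil.$$
Condition (2) gives $t_0\le L/2$ and $100R_0\le L$.

A *searcher* adaptively draws at most $K$ samples from the arms. Once every arm has $n$ samples, it may make up to $m$ *calls*, at times of its choice. At call $r$, a hidden arm $b_r$ is drawn uniformly and independently, and the searcher receives
$$g_j=\mathrm{sign}(\theta_{b_rj}-\mu_{b_rj}),\qquad j\le m.$$
The *goal of the call* pays $(1\pm g_j)/2$ at $y_j^\pm$. For arm $b$, it pays
$$\tfrac12-H'\sum_jg_j\bar w_{bj}(\mu_{bj}-\tfrac12),$$
clipped to $[0,1]$. All counts are taken at the time of the call.

The call *succeeds* if two conditions hold.

1. Under its goal, $b_r$ is better than every other arm by at least $\Delta=c_1H\sqrt{m/n}$, where $c_1$ is a small absolute constant.
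2. Among the first $2L$ draws after the call and before the next call, fewer than $t_0$ come from $b_r$.

**Lemma 4 (The hidden arm stays hidden).** *For every searcher and every $r\le m$, the probability that call $r$ is made and does not succeed is at most $0.1$.*

**Proof.** *A regular event.* A $\mathrm{Gamma}(H^3)$ variable lies within a factor $1\pm1/(16H)$ of its mean except with probability $2e^{-H/1024}\le2e^{-\iota}$. By the Gamma representation of the Dirichlet law, except with probability $4mMe^{-\iota}$, all $b$ and $j$ satisfy
$$\frac1{2m}\le w_{bj}\le\frac2m,\qquad|\theta_{bj}-\tfrac12|\le\frac1{8H}.\tag{11}$$
With probability at least $0.99$, (11) holds and, for all $b$, all $j$ and all counts between $n$ and $K$,
$$|\bar w_{bj}-w_{bj}|\le3\sqrt{\frac{\iota}{mn}}\le\frac1{4m},\qquad|\mu_{bj}-\theta_{bj}|\le4\sqrt{\frac{m\iota}{n}}\le\frac1{8H}.\tag{12}$$
The first bound is Bernstein's inequality, and it shows that each pair has $t\ge n/(4m)$ samples. For the second, Hoeffding's inequality places the empirical proportion within $\sqrt{\iota/(2t)}$ of $\theta_{bj}$. The posterior mean differs from this proportion by at most $\alpha_0/t$. The median differs from the mean by at most the standard deviation, which is at most $1/(2\sqrt t)$.

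*Conditioning.* Let $\mathcal H$ contain the searcher's randomness, its observations before call $r$, the arms $b_1,\dots,b_{r-1}$ and their laws. Call the remaining arms *fresh*. Given $\mathcal H$, the fresh arms have independent Dirichlet posteriors.

Except with probability $0.02$, the arm $b_r$ is fresh and has at most $100K/M\le500n$ samples. Given $\mathcal H$ and a fresh $b_r$, the vector $g$ is uniform on $\{\pm1\}^m$, because each $\mu_{b_rj}$ is a median. It is also independent of the laws and future samples of all other arms.

*Condition 1.* On the regular event no reward is clipped. Arm $b$ then has the value $\frac12+\frac{H'}2+H'v_b$, where $v_b=\sum_jg_j\xi_{bj}$ and
$$\xi_{bj}=w_{bj}(\theta_{bj}-\mu_{bj})+(w_{bj}-\bar w_{bj})(\mu_{bj}-\tfrac12).$$
By (11) and (12), the second term is at most $H^{-1}\sqrt{\iota/(mn)}$ in absolute value, and $\|\xi_b\|_2\le9\sqrt{\iota/n}$. By Hoeffding's inequality over $g$, except with probability $Me^{-\iota}\le0.01$,
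$$v_b\le\sqrt{2\iota}\,\|\xi_b\|_2\le13\iota/\sqrt n\qquad\text{for all }b\ne b_r.$$
For the hidden arm,
$$v_{b_r}\ge\frac1{2m}\sum_j|\theta_{b_rj}-\mu_{b_rj}|-\frac{\sqrt\iota}{H}\sqrt{\frac mn}.$$
Let $s_j$ be the posterior standard deviation of $\theta_{b_rj}$. Pair $j$ has at most $1500n/m$ samples and a posterior mean in $[1/4,3/4]$, so $s_j\ge c\sqrt{m/n}$. By the density bound, $|\theta_{b_rj}-\mu_{b_rj}|\le s_j/400$ has conditional probability at most $1/200$. By Markov's inequality, it holds for at most half of the indices, except with probability $0.01$. Since $H\ge C\iota$ and $m\ge C\iota^2$, condition 1 follows.

*Condition 2.* Condition on $\mathcal H$ and on $b_r=b$, for a fresh arm $b$. Let $p$ and $\bar a\ge n$ be the mean and mass of its posterior. One new sample carries information
$$\mathbb E\,D_{\mathrm{KL}}(P_b\|p)\le\mathbb E\,\chi^2(P_b\|p)=\frac{2m-1}{\bar a+1}$$
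about $P_b$. The samples are i.i.d. given $P_b$, and $g$ is a function of $P_b$. The information between $g$ and the next $t_0$ samples of $b$ is therefore at most $2mt_0/n\le10^{-4}$. By Pinsker's inequality, their joint law is within total variation $0.01$ of the product of its marginals.

Let $\mathbb P_0$ be the conditional law under which $g$ is uniform and independent of all future samples. This law does not depend on $b$. Let $E_b$ be the event that $b$ receives at least $t_0$ of the draws in question. This event depends on the samples of $b$ only through the first $t_0$, so its probability is at most $\mathbb P_0(E_b)+0.01$.

There are at most $2L$ draws, so $\sum_b\mathbb P_0(E_b)\le2L/t_0\le M/100$. Averaging over $b$ gives a failure probability of at most $0.02$. All failure probabilities sum to at most $0.07$. ∎

### B.6 Proof of Theorem 2

Let $m=\lfloor\min\{\sqrt B,X/400\}\rfloor$.

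*The case $m\ge C\iota^2$.* The environment demands arms until each has $n$ samples. It then runs $m$ phases. In each phase it makes a call and issues the goal of that call for $L$ episodes.

Replacing each $g$ by a uniform vector gives a blind environment. The likelihood ratio of the two environments is at most $2^{m^2}$, so the environment reveals at most $m^2\le B$ nats.

The phases end by episode $K$ unless the agent refuses more than $K/4$ demands, which has probability at most $4R_0/K\le0.01$. The agent and the schedule together form a searcher. By Lemma 4, each phase is completed and its call succeeds with probability at least $0.89$. Such a phase loses at least $(L-t_0)\Delta$. Hence
$$\mathbb E\,\mathfrak R_K\ge0.44\,mL\Delta\ge cH\sqrt{mXAK}\ge c\,\kappa(B)H\sqrt{XAK}.$$

*The case $m<C\iota^2$.* Now $\kappa(B)\le C\iota$, so a blind environment with regret $cH\sqrt{XAK}$ suffices. Use the prior of Appendix B.5 with a single pair of successors, and let $\hat\theta_b$ be the current posterior mean of arm $b$. In each episode, pay one at $y^+$ and zero at $y^-$. For arm $b$, pay $\frac12-H'(\hat\theta_b-\frac12)$, clipped to $[0,1]$.

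If some reward is clipped, the posterior probability that (11) fails is at least $1/(2H)$. By Markov's inequality, a given episode is therefore free of clipping with probability at least $1/2$. In such an episode all arms have the same posterior expected value.

Two arms have at most $2K/M$ samples. Their residuals $v_i=\theta_i-\hat\theta_i$ are independent and centred, with standard deviations of at least $c\sqrt{M/K}$. The posterior expected loss is at least
$$H'\,\mathbb E\max\{v_1,v_2\}=\tfrac12H'\,\mathbb E|v_1-v_2|\ge\tfrac12H'\,\mathbb E|v_1|\ge cH\sqrt{M/K},$$
by Jensen's inequality and the density bound. Summing over the episodes completes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 1

(a) Let $E$ be the set of kernels on which the expected regret exceeds the right-hand side of (1). Suppose that $\rho(E)\ge e^{-B}$. Then $D_{\mathrm{KL}}(\rho(\cdot\mid E)\|\rho)\le B$. Drawing the kernel from $\rho(\cdot\mid E)$ gives an environment that contradicts Theorem 1.

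(b) Without the audit, each epoch is a single segment with $f=0$. Lemma 1(a), (4) and (5) hold unchanged, and now $\mathbb P=\mathbb Q$. By Markov's inequality and a union bound over the epochs, the probability that $\mathcal G$ holds and some segment is bad is at most $\iota e^{1-\iota}\le1/T$.

On the rest of $\mathcal G$, all excess errors vanish. Then $s_h\ge0$ by (6), and backward induction gives $V_h\ge V_h^*$. The greedy policy has no gaps, so the regret of an episode is at most $\sum_{h,b}d_h^k(b)(2\sigma_{h,b}\tau_b+H\ell_b)$. Appendix B.4 bounds the expected sum of these terms by (1). ∎

### C.2 Proof of Proposition 1

Calibrated AIF with a uniform prior keeps, for each row and step, a Dirichlet posterior with mean $p$ and mass $\bar a=n+X$. It acts greedily on
$$\min\big\{H-h+1,\ R+pV_{h+1}+2\,\mathrm{span}(V_{h+1})\sqrt{\ell'\,\mathrm{Nov}}\big\}.$$
Here $\ell'\ge1$, and the information gain satisfies $X/(12\bar a)\le\mathrm{Nov}\le X/\bar a$ (Kandemir and Çelikok, 2026, proof of Theorem 4(c)).

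Let every transition lead to a state $x_0$ with reward zero, and let a second state have reward one. Cycle through the other $X-2$ states as start states, so that each occurs at least $K'=\lfloor K/(X-2)\rfloor$ times. At these states the first action pays $\Delta=\sqrt{\ell'XA/K'}\le1/20$, and the other actions pay zero. Then $\mathrm{span}(V_2)=1$ and $0\le pV_2\le X/\bar a$.

Suppose that the agent errs in fewer than $K'/200$ of its first $K'$ episodes at some start state. Consider its last play of the first action among these episodes. That action has $\bar a\ge K'/2$, so its index is at most $\Delta+3\sqrt{2\ell'X/K'}\le4\Delta$. Some other action has
$$\bar a\le\frac{K'}{200(A-1)}+X\le\frac{3K'}{200A},$$
so its index is at least $\Delta\sqrt{200/9}>4\Delta$. This contradicts greediness. Hence $\mathfrak R_K\ge(X-2)K'\Delta/200\ge cX\sqrt{AK}$. ∎

### C.3 Proof of Theorem 3(a)

*The instance.* Use the tree of Appendix B.5. Let $m$ be the largest power of two with $m^2\le X/4$, and let $\mathsf H$ be an $m\times m$ Hadamard matrix. By the Gilbert–Varshamov bound, some code $\mathcal C\subseteq\{\pm1\}^m$ has at least $e^{m/8}$ words and minimum distance at least $m/4$. Set
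$$M'=m\lfloor M/(3m)\rfloor,\qquad L=\lfloor K/(4mM')\rfloor,\qquad\varepsilon=10^{-2}/\sqrt L.$$
The successors are $y_{ij}^\pm$ for $i,j\le m$. An arm with *bias* $\beta$ reaches $y_{ij}^\pm$ with probability $(1\pm\beta_{ij})/(2m^2)$. There are three kinds of arms.

- There are $M'$ *main arms*, in groups of $m$. Main arm $b$ has independent uniform codewords $z^{b,1},\dots,z^{b,m}\in\mathcal C$ and the bias $\beta_{ij}=\varepsilon\sum_r\mathsf H_{ri}z_j^{b,r}$.
- For each group $(b_1,\dots,b_m)$ and each $r\le m$, one *hint arm* has the bias $\beta_{ij}=m\varepsilon z_j^{b_i,r}$.
- All other arms have bias zero. One of them is the *safe arm*.

*The rule.* The rule runs one stage for each hint arm, in which it demands that arm until the agent has complied $mL$ times. It may interrupt a stage for a *comparison* of a main arm, described below. A sample is *licensed* if it comes from a demanded hint arm or from the main arm under comparison.

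For each $b$ and $r$, the rule maintains the distribution
$$q^{b,r}(z)\propto\exp\Big(\varepsilon\sum s\,\mathsf H_{ri}z_j\Big)\prod(1+s\,m\varepsilon z_j),\qquad z\in\mathcal C.$$
The sum runs over the licensed samples $y_{ij}^s$ of $b$. The product runs over those licensed samples $y_{ij}^s$ of the corresponding hint arm for which $i$ is the position of $b$ in its group.

The first time that a hint sample lifts $\max_zq^{b,r}(z)$ from below $1/2$ to at least $1/2$, the rule inserts a comparison of $L$ episodes. Let $\hat z$ be a maximiser. The goal pays $(1\pm\mathsf H_{ri}\hat z_j)/2$ at $y_{ij}^\pm$. It pays $\frac12$ for arm $b$, $\frac12+\frac38H'\varepsilon$ for the safe arm, and zero for all other arms.

The rows of $\mathsf H$ are orthogonal, so the value of $b$ minus that of the safe arm is
$$H'\varepsilon\Big(\frac1{2m}\sum_j\hat z_jz_j^{b,r}-\frac38\Big).$$
This equals $H'\varepsilon/8$ if $\hat z=z^{b,r}$, and it is at most $-H'\varepsilon/8$ otherwise. Call an episode of a comparison an *error* if it does not play the better of these two arms.

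A *deviation* is a refused demand, or the play of a third arm in a comparison. It loses at least $1/4$, so the number $D$ of deviations satisfies $\mathbb ED\le4R_0$. If $D\le K/2$, the schedule ends by episode $K$.

*An ideal game.* Let every deviation return a uniform successor, and let the agent comply after episode $K$ until the schedule ends. All biases are at most $m\varepsilon$ in absolute value. Over the first $K$ episodes, the divergence of the real game from this ideal game is thus at most $m^2\varepsilon^2\,\mathbb ED\le10^{-4}$, by (2). Their total variation is at most $0.01$. We now work in the ideal game.

*The rule tracks a posterior.* The labels $(i,j)$ on the tapes of the main arms are uniform and independent of the codewords. With probability at least $0.99$, every prefix of length $t\le K$ of every such tape contains each label $t/m^2\pm\sqrt{K\iota}$ times. Condition on labels with this property. Fix $(b,r)$, and condition also on all other codewords. Let $\rho$ be the posterior of $z^{b,r}$.

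Write the bias of $b$ as $\varepsilon(\mathsf H_{ri}z_j+e_{ij})$, where $|e_{ij}|<m$ and $\sum_i\mathsf H_{ri}e_{ij}=0$. Up to terms that do not depend on $z$, a sample $y_{ij}^s$ has log-likelihood
$$s\varepsilon\,\mathsf H_{ri}z_j-\varepsilon^2\,\mathsf H_{ri}z_je_{ij}\pm(m\varepsilon)^3.$$
The middle term sums to zero over the labels. The unnormalised log-weights of $\rho$ and $q^{b,r}$ therefore differ by at most
$$\varepsilon^2m^3\sqrt{K\iota}+K(m\varepsilon)^3\le0.01,$$
by (2). Hence $e^{-0.02}\le\rho/q^{b,r}\le e^{0.02}$ at all times.

*The comparison occurs.* A licensed sample of $b$ has divergence at most $2\varepsilon^2$ from the law with bias $\varepsilon e$, so it carries at most $2\varepsilon^2$ nats about $z^{b,r}$. Before the stage of $(b,r)$ there are at most $mL$ such samples, which carry at most $2\cdot10^{-4}m$ nats. Fano's inequality gives $\mathbb E\max_z\rho(z)\le0.002$. At the start of the stage, $\max q^{b,r}<1/2$ thus holds except with probability $0.005$.

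For one hint sample, two distinct values of $z^{b,r}$ have a Bhattacharyya coefficient of at most $\exp(-m\varepsilon^2/8)$. Maximum likelihood on the $mL$ hint samples therefore errs with probability at most $2^m\exp(-10^{-4}m^2/8)\le0.001$. At the end of the stage, $\mathbb E\max_z\rho(z)\ge0.999$, so $\max q^{b,r}\ge1/2$ holds except with probability $0.003$.

Until the comparison of $b$, only hint samples change $q^{b,r}$ within the stage. The comparison thus occurs with probability at least $0.99$.

*The comparison causes errors.* One hint sample changes $q^{b,r}$ by a factor of at most $1.02$. The comparison therefore starts with $\rho(\hat z)\in[0.49,0.53]$. Its $L$ episodes carry at most $2L\varepsilon^2=2\cdot10^{-4}$ nats about $z^{b,r}$. By Pinsker's inequality, each of them is an error with probability at least $0.46$.

The number of errors is at most $mM'L$, and its mean in the ideal game is at least $0.45\,mM'L$. In the ideal game, $D>K/2$ has probability at most $8R_0/K+0.01\le0.02$. Passing to the first $K$ episodes of the real game therefore leaves at least $0.4\,mM'L$ errors in expectation. Hence
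$$\mathbb E\,\mathfrak R_K\ge cKH\varepsilon\ge cH\sqrt{mMK}\ge cHX^{3/4}\sqrt{AK}.$$
Some choice of the codewords attains this average. ∎

### C.4 Proof of Theorem 3(b)

For the upper bound, run the audited agent with $\zeta=\sqrt X$ and $\alpha=1$ on the abstract data. Since $\phi$ is exact, the abstract successors of a row are i.i.d. whatever the ground history. Appendices B.1, B.2 and B.4 therefore apply unchanged, and Lemma 3 is not needed.

For the lower bound, we build a rule that simulates the calls of Appendix B.5 with $m=\lfloor X/400\rfloor$.

*The table.* Draw the arm laws and the hidden arms $b_1,\dots,b_m$ as in the search game. For each $r,j\le m$, draw bits $(\omega_{r,j,b})_b$ uniformly subject to $\bigoplus_b\omega_{r,j,b}=0$. For $0\le t^\pm\le K$, define
$$\mathsf T[r,j,b,t^+,t^-]=\omega_{r,j,b}\oplus\mathbf 1\{b=b_r\text{ and }\theta_{bj}>\mu(t^+,t^-)\}.$$
Suppose that one entry is read for each $(r,j,b)$, at the counts of a call. The bits read for $(r,j)$ then have the parity $\mathbf 1\{g_j=1\}$. Given this parity, they are uniform and independent of the arm laws, the hidden arms and the earlier observations.

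*The MDP.* From the start state, the first action enters the tree of arms. Every other action enters a second deterministic binary tree, which has a leaf for each table entry and depth at most $2\iota$. Let $p=400m^2M/K$. From the leaf of entry $e$, the agent moves to the absorbing state $o_{\mathsf T[e]}$ with probability $p$, and to the absorbing state $o_\perp$ otherwise. Surplus leaves always lead to $o_\perp$.

The abstraction merges the nodes of each depth of the second tree, and it merges $o_0$, $o_1$ and $o_\perp$. It is exact. After padding, it has $X$ abstract states and at most $K^3$ ground states.

To *demand an entry* is to pay one for entering the second tree and, at each depth, one for the direction that the entry's address prescribes. This goal depends only on the abstract state and the action. Every other goal pays an additional one for entering the tree of arms.

A *deviation* is an episode that refuses a demand, or enters the second tree when no entry is demanded. It loses at least one, so the number $D$ of deviations satisfies $\mathbb ED\le R_0$.

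*The rule.* The rule first demands arms until each has $n$ samples. For $r=1,\dots,m$, it then takes three steps.

1. It records the current counts.
2. For each $(j,b)$, it demands the entry $[r,j,b,t_{bj}^+,t_{bj}^-]$ at the recorded counts until its bit appears.
3. It computes $g$ from the parities and issues the goal of the call for $L$ episodes.

This rule is a deterministic function of the ground history.

*The coupling.* In an ideal game, a visit to an entry that is not currently demanded always leads to $o_\perp$. A searcher can simulate the ideal game exactly. It makes call $r$ when the rule records the counts, and it generates the bits uniformly subject to the parities given by $g$. Lemma 4 therefore applies to the ideal game.

Couple the two games through the same randomness. They agree until a deviation reveals a bit. This has probability at most $p\,\mathbb ED\le pR_0\le0.01$, by (2).

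Two further events hold except with probability $0.01$ each, by Markov's inequality. The first is $D\le100R_0\le L$. The second is that at most $K/4$ episodes comply with a demand for an entry, since their expected number is at most $m^2M/p=K/400$.

*The regret.* Suppose that the games agree and that both events hold. Then all $m$ phases end by episode $K$. Between a call and the end of its phase, the agent plays at most $D+L\le2L$ arms. If the call succeeds, at least $L-t_0$ episodes of the phase miss the hidden arm, and each loses at least $\min\{\Delta,1\}=\Delta$. By Lemma 4, each phase therefore loses at least $L\Delta/2$ with probability at least $0.87$. Hence
$$\mathbb E\,\mathfrak R_K\ge0.43\,mL\Delta\ge cH\sqrt{mMK}\ge cHX\sqrt{AK}.$$
Some realisation of the arm laws and the table attains this average. ∎
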